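# The Optimal Failure Probability of Adaptive Sparse Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the number of adaptive linear measurements needed for $(1+\epsilon)$-approximate $k$-sparse recovery in $\mathbb R^n$ depends on the failure probability $\delta$. Repetition multiplies the cost by $\log(1/\delta)$. The best published low-risk scheme, due to Li, Nakos and Woodruff (2018), reaches $\delta=\exp(-k^{0.99})$ with $O((k/\epsilon)\log\log n)$ measurements. We show that confidence has only an additive cost: on every signal and in every run,
$$O\left(\frac{k+\log(1/\delta)}{\epsilon}+\frac{k\log\log n}{\log 2k}\right)$$
measurements suffice. We also prove that the first term is necessary. Hence the smallest failure probability attainable with $m$ measurements is $\exp(-\Theta(\epsilon m))$, for all $m$ between a constant times $k/\epsilon+k\log\log n/\log 2k$ and a small constant times $\epsilon n$. The main tool is a procedure whose probability of overlooking a set of coordinates decays exponentially with the energy of that set.

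## 1. Introduction

Sparse recovery is a basic model of learning from linear queries. An unknown vector $x\in\mathbb R^n$ is observed through *measurements* $\langle v,x\rangle$, and the learner must approximate $x$ nearly as well as the best $k$-sparse vector does.

The usual objective is to minimise the number of measurements at a constant failure probability. If the measurements are fixed in advance, the answer is $\Theta((k/\epsilon)\log(n/k))$ (Gilbert et al., 2010; Price and Woodruff, 2011). Indyk et al. (2011) showed that $O((k/\epsilon)\log\log n)$ suffice if each measurement may depend on earlier outcomes. Nakos et al. (2018) improved the dependence on $\epsilon$, and Kamath and Price (2019) studied limited adaptivity. The known adaptive lower bound is $\Omega(k/\epsilon+\log\log n)$ (Arias-Castro et al., 2013; Price and Woodruff, 2013).

A separate line of work asks for *low risk*, that is, a very small failure probability $\delta$. This matters, for example, when one random seed must serve exponentially many signals. Gilbert et al. (2013) showed that non-adaptive schemes need $\Omega(k\log(n/k)+\log(1/\delta))$ measurements. Li et al. (2018) took up the adaptive problem and lowered the failure probability from a constant to $\exp(-k^{0.99})$. For a single dominant coordinate, their preconditioning step gives an additive cost of confidence (see also Kunsch and Wnuk, 2024, Section 2.4). For general $k$ and $\epsilon$, these works leave the optimal dependence on $\delta$ open. We determine it.

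The difficulty is that the learner may miss many small coordinates, but not one large coordinate. A round of hashing can lose a coordinate through a collision. This event has probability inverse polynomial in the number of buckets, however large the coordinate is. We first sort the coordinates by their correlation with a dense sketch. Larger coordinates then fall into less noisy classes, where we can afford exponentially finer hashing.

Table 1 compares the bounds. Section 2 defines the problem. Section 3 gives the lower bound and an algorithm for moderate dimension, and Section 4 removes the restriction on the dimension. Section 5 discusses limitations.

**Table 1.** Adaptive measurement complexity for large $n$, with $L=\ln(1/\delta)$.

| Failure probability | Lower bound | Previous upper bound | Current upper bound |
|---|---|---|---|
| $\exp(-k^{0.99})$ | $\Omega(k/\epsilon+\log\log n)$ | $O(\frac k\epsilon\log\log n)$ (Li et al., 2018) | $O(\frac k\epsilon+\frac{k\log\log n}{\log 2k})$ |
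| $\exp(-k)$ | as above | $O(\frac{k^{1.01}}\epsilon\log\log n)$, by repetition | as above |
| any $\delta\le1/3$ | $\Omega(\frac{k+L}\epsilon)$, **this paper** | $O(\frac k\epsilon\lceil\frac{L}{k^{0.99}}\rceil\log\log n)$, by repetition | $O(\frac{k+L}\epsilon+\frac{k\log\log n}{\log 2k})$ |

## 2. Problem Definition and Contributions

Vector norms are Euclidean, matrix norms are spectral, and $\log$ has base 2. We write $x_S$ for the restriction of $x$ to $S$, and call $\|x_S\|^2$ the *energy* of $S$. The vector $x_{-k}$ is $x$ with its $k$ largest entries, in magnitude, set to zero. Ties are broken by index. To *read* coordinate $i$ is to measure $x_i$. The letters $c,C$ denote positive absolute constants.

**$(k,\epsilon,\delta)$ Problem.** Let $n\ge4$, $1\le k\le n$, $\epsilon\in(0,1]$, $\delta\in(0,1/3]$, and $L=\ln(1/\delta)$. A randomised algorithm solves $(k,\epsilon,\delta)$ with $m$ measurements if it never makes more than $m$ adaptive linear measurements and, for every $x\in\mathbb R^n$, its output satisfies
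$$\Pr\{\|x-\hat x\|^2\le(1+\epsilon)\|x_{-k}\|^2\}\ge1-\delta .$$

As in Indyk et al. (2011), measurements return exact real numbers. Our contributions are as follows.

1. Section 3.1 shows that $\Omega((k+L)/\epsilon)$ measurements are necessary, even if $\hat x$ need not be sparse.
2. Sections 3.2 and 3.3 construct HARVEST. With $O(m)$ measurements, it leaves only $O((|S|+t)/m)\|x\|^2$ of the energy of any fixed set $S$ unread, except with probability $2e^{-t}+e^{-\Omega(m)}$.
3. Section 3.4 replaces $\|x\|^2$ by $\|x_{-k}\|^2$ in this guarantee. It does so by a doubling schedule that pays for confidence only once.
4. Section 4 proves the upper bound in Table 1, with a $k$-sparse output, and derives the optimal failure exponent.

We use the following standard Gaussian bounds.

- **(G1)** If $X\sim\chi^2_m$, then $\Pr\{|X-m|>m/5\}\le2e^{-cm}$ and $\Pr\{X\le\eta^2m\}\le(2\eta)^m$.
- **(G2)** If $\Gamma$ is an $r\times N$ standard Gaussian matrix with $r\le N$, then $\Pr\{\|\Gamma\|>4\sqrt N\}\le e^{-2N}$.
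- **(G3)** If $w\in\mathbb R^d$ is centred Gaussian with covariance at most $I$, then $\mathbb E\,e^{\|w\|^2/4}\le2^{d/2}$.

## 3. Bounds for Instances of Moderate Dimension

### 3.1 Lower Bound on the Measurement Complexity

**Theorem 3.1 (Lower Bound).** *If $n\ge C(k+L)/\epsilon^2$, every algorithm that solves $(k,\epsilon,\delta)$ needs at least $c(k+L)/\epsilon$ measurements.*

The proof is in Appendix A. The term $k/\epsilon$ is due to Arias-Castro et al. (2013), in a closely related model, and we rederive it for completeness. The term $L/\epsilon$ comes from a change of measure of the kind used for bandits (Mannor and Tsitsiklis, 2004).

### 3.2 Reading Coordinates that Dominate the Noise

For a set $\mathcal C$ of coordinates, let $t(\mathcal C)$ be its energy without its largest entry. Since $\sum_{i\in\mathcal C}x_i^2(\|x_{\mathcal C}\|^2-x_i^2)\ge\|x_{\mathcal C}\|^2t(\mathcal C)$,
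$$t(\mathcal C)^2\le\sum_{i,i'\in\mathcal C,\ i\ne i'}x_i^2x_{i'}^2. \tag{1}$$
Call $\mathcal C$ *$Q$-clean* if $x_{\mathcal C}\neq0$ and $t(\mathcal C)\le Q^{-16}\max_{i\in\mathcal C}x_i^2$. Throughout, $Q$ is an integer that is at least a sufficiently large absolute constant $Q_{\min}$.

We need three tools. The first is proved in Appendix B, and the other two in Appendix C.

**Lemma 3.2 (ZOOM).** *Given $Q$ and $B$ disjoint sets of coordinates, the procedure ZOOM uses $O(B+B\log\log n/\log 2B)$ measurements and reads at most one coordinate from each set. Fix any $f$ of the sets that are $Q$-clean, and let $Z$ count those whose largest entry is not read. Then $\mathbb E\,Q^{Z/4}\le e^f$.*

This cost is also $O(B+(\log n)^{1/4})$, as one sees by comparing $B$ with $(\log n)^{1/8}$.

**Lemma 3.3 (Trimming).** *Let $X_i\ge0$ be independent, with $\sum_i\mathbb EX_i\le\mu$. Let $q\ge1$, and let $s\ge1$ be an integer. With probability at least $1-(e/q)^s$, the sum of all but the $s$ largest $X_i$ is at most $q\mu$.*

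**Lemma 3.4 (Coarse Recovery).** *For $1\le s\le N$ there are at most $12s$ fixed measurements from which, for every $h\in\mathbb R^N$, one can compute an $s$-sparse $\hat h$ with $\|h-\hat h\|\le2(N/s)^2\|h_{-s}\|$.*

To *hash* a set into $N$ cells, give each coordinate an independent uniform cell and an independent random sign, as in Charikar et al. (2002). The *hashed vector* lists the signed sums of the cells. A measurement of it is a measurement of $x$.

To *score* a vector $z$ with $m$ measurements, observe $y=\Gamma z$ for a standard Gaussian matrix $\Gamma$ with $m$ rows, and set $\xi=\Gamma^\top y/\|y\|$. If $y=0$, set $\xi=0$. For $z\ne0$ put $\bar z=z/\|z\|$. Since $\Gamma\bar z$ and $\Gamma(I-\bar z\bar z^\top)$ are independent, we can write
$$\xi=\chi\bar z+(I-\bar z\bar z^\top)w, \tag{2}$$
where $\chi^2=\|y\|^2/\|z\|^2$ has law $\chi_m^2$, and $w$ is standard Gaussian and independent of $y$. Correlation screening appears in adaptive sensing in Haupt et al. (2009) and Li et al. (2018).

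> **Algorithm 1: EXTRACT$(U,s,Q)$**
> 1. Hash $U$ into $sQ$ cells, and let $h$ be the hashed vector.
> 2. Apply Lemma 3.4 to $h$ with sparsity $2s$. Let $K_1$ be the support of $\hat h$.
> 3. Let $h'$ be $h$ with the entries in $K_1$ set to zero. Score $h'$ with $s$ measurements. Let $K_2$ be the $s$ cells with the largest absolute scores.
> 4. Run ZOOM with parameter $Q$ on the cells in $K_1\cup K_2$.

**Lemma 3.5.** *EXTRACT uses $O(s+(\log n)^{1/4})$ measurements. Let $\tau=\|(x_U)_{-s}\|^2$. Fix $f\le s$ nonzero coordinates of $U$, called targets, each with $x_i^2\ge Q^{16}\tau/s$. Let $Z$ count the targets that this call does not read. There is an event $\mathcal E$ with*
$$\Pr\{\mathcal E^c\}\le Q^{-s/2},\qquad\mathbb E[Q^{Z/4}\mathbf 1_{\mathcal E}]\le e^{4f}.$$

*Proof.* The cost follows from Lemmas 3.2 and 3.4. We follow the targets through four stages. Let $Z_1,\dots,Z_4$ count the targets first lost at each stage, so that $Z\le Z_1+\dots+Z_4$.

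**Cells.** Reveal the cells of the non-targets first, and then those of the targets one at a time. Call a cell *crowded* if it contains an earlier target, or a non-target among the $s$ largest entries of $x_U$, or other non-targets of total energy above $\tau/s$. At most $3s$ cells are crowded. Each target therefore lands in a crowded cell with conditional probability at most $3/Q$.

A target is lost if it lands in a crowded cell or a later target joins it. Each crowded landing accounts for at most two losses. Thus $\mathbb E\,Q^{Z_1/4}\le(1+3Q^{-1/2})^f\le e^f$. Every surviving target is the largest entry of a $Q$-clean cell.

**Signs.** A surviving target $i$ is lost if the sum of its cell has magnitude below $|x_i|/2$. Given the cells, these events are independent, and Chebyshev's inequality bounds the probability of each by $4Q^{-16}$. The conditional mean of $Q^{Z_2/4}$ is at most $e^f$.

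**Selection.** Given the cells, apply Lemma 3.3 to the squared sums of those cells that avoid the $s$ largest entries of $x_U$. Except with probability $(e/Q)^s$, we get $\|h_{-2s}\|^2\le Q\tau$, and hence
$$\|h'\|^2\le\|h-\hat h\|^2\le Q^5\tau/4 .$$
If $h'\neq0$, then (G1) and (G2) show that the scoring step has $\chi\ge\sqrt s/Q$ and $\|\Gamma\|^2\le16sQ$, except with probability $(2/Q)^s+e^{-2sQ}$. Let $\mathcal E$ be the intersection of these events. For large $Q_{\min}$ we have $\Pr\{\mathcal E^c\}\le Q^{-s/2}$.

On $\mathcal E$, consider a surviving target whose cell $j$ is outside $K_1\cup K_2$. Then $h'\ne0$ and $h_j'^2/\|h'\|^2\ge Q^{11}/s$. So the first term of (2) has magnitude at least $Q^{9/2}$ at $j$. On the other hand, $j\notin K_2$ gives $\xi_j^2\le\|\Gamma\|^2/s\le16Q$. The Gaussian term of (2) must therefore have magnitude at least $Q$ at $j$. Applying (G3) to this term on the cells of the surviving targets bounds the conditional mean of $Q^{Z_3/4}\mathbf 1_{\mathcal E}$ by $e^f$.

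**Location.** ZOOM uses fresh randomness, so Lemma 3.2 bounds the conditional mean of $Q^{Z_4/4}$ by $e^f$. Multiplying the four conditional bounds proves the lemma. ∎

### 3.3 Reading Most of the Energy

By Lemma 3.5, each missed target contributes about $\log Q$ to the failure exponent. HARVEST makes $\log Q$ proportional to the energy of the target. Let $b_0=\lceil\log Q_{\min}\rceil$.

> **Algorithm 2: HARVEST$(m)$**
> 1. Let $U$ be the set of unread coordinates. Score $x_U$ with $m$ measurements, and set $\nu=\|y\|^2/m$.
> 2. For each $b\in\{b_0,2b_0,4b_0,\dots\}$ with $b\le m$, let $U_b=\{i\in U:\xi_i^2\ge100b\}$ and run EXTRACT$(U_b,\,2\lceil m/b\rceil,\,2^b)$ with fresh randomness.

**Lemma 3.6.** *For $m\ge\sqrt{\log n}$, HARVEST uses $O(m)$ measurements. There are absolute constants $c_1,C_1$ with the following property. Let $E=\|x_U\|^2$, and fix $S\subseteq U$ and $t>0$. With probability at least $1-2e^{-t}-C_1e^{-c_1m}$, we have $|\nu-E|\le E/5$, and the coordinates of $S$ that remain unread have energy at most $C_1(|S|+t)E/m$.*

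*Proof.* **Measurement complexity.** The total is $m+\sum_bO(m/b+(\log n)^{1/4})$. This is $O(m+\sqrt m\log m)=O(m)$.

**Correctness.** The case $E=0$ is trivial, so rescale to $E=1$. By (2), $\xi=ax_U+w$ with $a=\chi-\langle x_U,w\rangle$. Except with probability $Ce^{-cm}$,
$$|\nu-1|\le1/5\quad\text{and}\quad\sqrt m/2\le a\le2\sqrt m .$$
Assume that these hold.

Fix $b$, and write $Q=2^b$ and $s=2\lceil m/b\rceil$. At most $s/2$ coordinates of $U$ satisfy $mx_i^2\ge100b/16$. Any other coordinate of $U_b$ has $w_i^2\ge25b$. The variables $x_i^2\mathbf 1\{w_i^2\ge25b\}$, $i\in U$, are independent, with total mean at most $e^{-12.5b}\le Q^{-18}$. Lemma 3.3, with parameters $s/2$ and $Q$, gives
$$\|(x_{U_b})_{-s}\|^2\le Q^{-17} \tag{3}$$
outside an event of probability $(e/Q)^{s/2}\le2^{-m/2}$. There are at most $\log m$ values of $b$, so we may assume (3) for all of them.

Let $S_b=\{i\in S:1600b\le mx_i^2<3200b\}$. The unread energy of $S$ has three sources.

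1. *Coordinates in no $S_b$.* Their energy is at most $1600b_0|S|/m$.
2. *Coordinates in $S_b\setminus U_b$.* Each has $|w_i|\ge\sqrt m|x_i|/4$, so their energy is at most $16\|w_S\|^2/m$. By (G3), $\|w_S\|^2\le2|S|+4t$ except with probability $e^{-t}$.
3. *Coordinates in $S_b\cap U_b$ that the call for $b$ misses.* If there are $Z_b$ of them, their total energy is at most $(3200/m)\sum_bbZ_b$.

We have $|S_b|\le s$, and every $i\in S_b$ has $x_i^2\ge1/s$. By (3), the coordinates in $S_b\cap U_b$ are valid targets for Lemma 3.5. The calls are independent given the scoring step, so conditionally
$$\mathbb E\Big[\prod_b2^{bZ_b/4}\mathbf 1_{\mathcal E_b}\Big]\le e^{4|S|},\qquad\Pr\{\mathcal E_b^c\}\le2^{-m}.$$
Markov's inequality gives $\sum_bbZ_b\le6(4|S|+t)$, except with probability $e^{-t}+2^{-m}\log m$. Adding the three sources proves the lemma. ∎

### 3.4 An Algorithm with Error Relative to the Tail

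The error of HARVEST is proportional to the unread energy, which can exceed $\|x_{-k}\|^2$ by any factor. Many calls may be needed to reduce it, and we cannot pay $L$ for each one. RECOVER uses small calls, and doubles their size when it sees too little progress. Below, $A$ is a large integer constant.

> **Algorithm 3: RECOVER$(M)$**
> 1. Set $m_0=\lceil\sqrt M\rceil$. Run EXTRACT$([n],M,2^{m_0})$.
> 2. Set $m=m_0$. While $m$ plus the sizes of the earlier HARVEST calls is at most $AM$:
>    - run HARVEST$(m)$, and let $\Delta$ be the energy of the newly read coordinates;
>    - if $\Delta\ge\nu/2$, *reset* $m$ to $m_0$; otherwise double $m$.
> 3. Run HARVEST$(AM)$.

**Theorem 3.7 (Correctness and Complexity of RECOVER).** *Let $M\ge\max\{C(k+L)/\epsilon,\ \log n\}$ be an integer. RECOVER uses $O(M)$ measurements. Fix $S$ with $|S|\le k$, and let $T=\|x_{[n]\setminus S}\|^2$. With probability at least $1-\delta/2$, the coordinates of $S$ that remain unread have energy at most $\epsilon T$.*

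*Proof.* The cost follows from Lemmas 3.5 and 3.6. For correctness, we choose $A$ first and $C$ afterwards. At any time, let $H$ be the unread energy of $S$, and let $E\le H+T$ be the total unread energy.

**Step 1.** Let $Q=2^{m_0}$, and call $i\in S$ *huge* if $x_i^2>Q^{16}T$. The huge coordinates are valid targets for Lemma 3.5. Except with probability $e^{-M}+Q^{-M/2}\le2e^{-M}$, the number left unread is at most $6(4k+M)/m_0\le30m_0$.

**Step 2: faulty calls.** Consider a call of size $m$ that starts with $H>19T$, so that $H\ge0.95E$. Let $R$ be a smallest set of unread coordinates of $S$ whose reading would reduce $H$ to at most $H/20$. Put $\sigma=|R|\le k$. The energy of $R$ is at least $0.9E$.

Say that the call is *faulty* if the conclusion of Lemma 3.6 fails for $R$ and $t=m/(20C_1)$. A call that is not faulty has two properties.

- (a) If $m\ge20C_1\sigma$, then $\Delta\ge0.8E\ge\nu/2$, so it resets.
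- (b) If it resets, then $\Delta\ge0.4E$.

Since $m_0$ is large, a call is faulty with conditional probability at most $e^{-2c_2m}$, for an absolute constant $c_2>0$. Let $W$ be the total size of the faulty calls. Each call multiplies $e^{c_2W}$ by a factor whose conditional mean is at most 2. There are at most $AM/m_0\le M$ calls. Hence $W\le2M/c_2$ except with probability $e^{-M}$.

**Step 2: progress.** Assume both bounds above, and suppose that $H>19T$ when Step 2 ends. Then $H>19T$ throughout the step. We show that the loop cannot have stopped.

Cut the sequence of calls into *epochs* after each reset. An epoch is *productive* if it ends with a reset that is not faulty. Number the productive epochs $1,\dots,J$. For $p\le J-5$, let $I_p$ be the period from the start of productive epoch $p$ to the end of productive epoch $p+5$. Since $0.6^6/0.95<1/20$, property (b) implies that $H$ falls by a factor of at least 20 between the start of any call in epoch $p$ and the end of $I_p$. This has two consequences.

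First, let $\sigma_p$ be the largest value of $\sigma$ in epoch $p$. At least $\sigma_p$ coordinates of $S$ are read during $I_p$. Each moment lies in at most six of these periods, and the last five epochs have $\sigma_p\le k$. Thus $\sum_{p\le J}\sigma_p\le11k$.

Second, consider the disjoint periods $I_1,I_7,\dots$. A huge coordinate is read in at most $30m_0$ of them. In each of the others, the non-huge part of $H$ starts at no less than $0.95H>T$ and falls by a factor of at least 20. That part is initially at most $kQ^{16}T$. Hence $J=O(m_0+\log(kQ^{16}))=O(m_0)$.

An epoch whose last call has size $m$ has total size below $2m$. If that call is faulty, we charge the epoch to it. Otherwise, by (a), either $m=m_0$, or the preceding call is faulty, or $m/2<20C_1\sigma_p$. The same alternatives, with $k$ in place of $\sigma_p$, apply to the final unfinished epoch once we append the call that the loop declined to make. The total size, including that call, is at most
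$$2m_0(J+1)+80C_1\cdot12k+4W=O(M).$$
The implied constant does not depend on $A$. For large $A$ this contradicts the stopping rule. So Step 2 ends with $E\le20T$.

**Step 3.** Apply Lemma 3.6 to the unread part of $S$, with $t=L+3$. Except with probability $\delta/10+e^{-M}$, the energy left unread is at most $20C_1(k+L+3)T/(AM)\le\epsilon T$. The total failure probability is at most $\delta/10+4e^{-M}\le\delta/2$. ∎

## 4. Algorithm for Instances of Arbitrary Dimension

RECOVER needs $M\ge\log n$. To remove this condition, we run it on a hashed vector whose dimension is exponential in the budget.

> **Algorithm 4**
> 1. Set $M_0=\lceil C(k+L)/\epsilon\rceil$, $\Lambda=2^{M_0}$ and $N=\Lambda^{260}$. Hash $[n]$ into $N$ cells, with hashed vector $h$.
> 2. Run RECOVER$(\log N)$ on $h\in\mathbb R^N$.
> 3. Let $K$ be the $k$ read cells with the largest $|h_j|$, or all read cells if there are fewer.
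> 4. Run ZOOM on the cells in $K$ with $Q=\Lambda^8$. Output $x$ restricted to the coordinates that ZOOM reads.

**Theorem 4.1 (Upper Bound).** *Algorithm 4 solves $(k,\epsilon,\delta)$, with a $k$-sparse output, using*
$$O\left(\frac{k+\log(1/\delta)}\epsilon+\frac{k\log\log n}{\log2k}\right)\ \text{measurements.}$$

*Proof.* **Measurement complexity.** Step 2 costs $O(M_0)$, and Lemma 3.2 bounds the cost of Step 4.

**Correctness.** Let $S$ index the $k$ largest entries of $x$, let $T=\|x_{-k}\|^2$, and let $S'$ be the set of cells that meet $S$. Let $a_j$ be the largest magnitude in cell $j$, or zero if the cell is empty. The following statements hold together, except with probability $O(1/\Lambda)$.

1. *The coordinates of $S$ occupy distinct cells.* This fails with probability at most $k^2/N$.
2. *Every cell $\mathcal C$ has $t(\mathcal C)\le\Lambda^{-129}T$.* The coordinates outside $S$ put expected energy at most $kT/N$ into $S'$. By (1), the sum of $t(\mathcal C)^2$ over the other cells has mean at most $T^2/N$. Apply Markov's inequality to both.
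3. *Every cell has $\big||h_j|-a_j\big|\le\sqrt T/\Lambda$.* Given statement 2, Hoeffding's inequality bounds the failure probability by $2N\exp(-\Lambda^{127}/2)$.
4. *$\sum_{j\notin S'}h_j^2\le2T$.* The hashed version of $x_{-k}$ has squared norm with mean $T$ and variance at most $2T^2/N$.

Apply Theorem 3.7 to $h$ and $S'$, with accuracy $\epsilon/8$. Except with probability $\delta/2$, the unread cells of $S'$ have $\sum h_j^2\le\epsilon T/4$. By statement 3, they have $\sum a_j^2\le\epsilon T/2+2kT/\Lambda^2$.

If some read cell of $S'$ is outside $K$, then $|K|=k$. We can therefore match each such cell $j$ with a distinct $j'\in K\setminus S'$. Here $a_j\le a_{j'}+2\sqrt T/\Lambda$ and $a_{j'}\le\sqrt T$, so $a_j^2\le a_{j'}^2+8T/\Lambda$.

By statement 2, every cell with $a_j^2>T/\Lambda$ is $\Lambda^8$-clean. Lemma 3.2 and Markov's inequality show that ZOOM reads the largest entries of all such cells in $K$, except with probability $e^k/\Lambda^2\le1/\Lambda$. Combining the three losses,
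$$\|\hat x\|^2\ge\|x_S\|^2-\epsilon T/2-11kT/\Lambda\ge\|x_S\|^2-\epsilon T .$$
Thus $\|x-\hat x\|^2=\|x\|^2-\|\hat x\|^2\le(1+\epsilon)T$. The failure probability is at most $\delta/2+O(1/\Lambda)\le\delta$. ∎

**Corollary 4.2 (Optimal Failure Probability).** *If*
$$C\left(\frac k\epsilon+\frac{k\log\log n}{\log2k}\right)\le m\le\frac{\epsilon n}C,$$
*then the smallest worst-case failure probability attainable with $m$ adaptive measurements is $\exp(-\Theta(\epsilon m))$.*

*Proof.* Apply Theorem 4.1 with $L$ a small constant times $\epsilon m$, and Theorem 3.1 with $L$ a large constant times $\epsilon m$. The two conditions on $m$ ensure that the theorems apply. ∎

**Corollary 4.3.** *Fix $\gamma>0$. If $k\ge(\log n)^\gamma$ and $n\ge C(k+L)/\epsilon^2$, the measurement complexity of $(k,\epsilon,\delta)$ is $\Theta((k+\log(1/\delta))/\epsilon)$.*

*Proof.* Here $\log\log n/\log 2k\le1/\gamma$, so Theorems 3.1 and 4.1 match. ∎

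## 5. Conclusion

Confidence costs an additive $\Theta(\log(1/\delta)/\epsilon)$ measurements in adaptive sparse recovery, throughout the range of Corollary 4.2. In particular, our bound for failure probability $e^{-k}$ has the same order as our bound for failure probability $1/3$. By a union bound, one seed then serves any prescribed family of $2^k$ signals.

The result has three limitations. It concerns the number of measurements only, and the decoder in Lemma 3.4 searches over supports. ZOOM relies on exact measurements with a large dynamic range. Finally, when $k=(\log n)^{o(1)}$, we do not claim that the term $k\log\log n/\log2k$, which is independent of $\delta$, is optimal.

## Appendix A. Proof of Theorem 3.1

We may assume $m\le(k+L)/\epsilon$. Then $m+1$ and $L$ are at most $2\epsilon n/C$. By orthogonalising, we may take the measurement vectors $v_1,\dots,v_m$ to be orthonormal. The random seed is treated as part of the transcript.

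### A.1 Instances

For $q\in\{1,k\}$, take $q$ disjoint blocks of $N=\lfloor n/q\rfloor$ coordinates, and choose an index $I_j$ in block $j$. Let
$$x=\mu+w,\qquad\mu=a\sum_je_{I_j},\qquad a^2=320\epsilon n/q,$$
where $w$ is standard Gaussian. Then $\|x_{-k}\|\le\|w\|$. Let $\hat I_j$ maximise $\hat x_i$ over block $j$, and put $d=\mu-\hat x$.

Fix the indices. Extend $v_1,\dots,v_m$ by one orthonormal vector so that the span contains $d$. Each of these vectors is determined by the seed and the earlier inner products with $w$. The $m+1$ inner products are therefore independent standard Gaussians. By (G3), except with probability $\delta/10$,
$$|\langle w,d\rangle|\le\sqrt{\epsilon n}\,\|d\|\quad\text{and}\quad\|w\|^2\le4n .$$
If the algorithm also succeeds, then $\|w+d\|^2\le(1+\epsilon)\|w\|^2$, which gives $\|d\|^2\le16\epsilon n$. Each block with $\hat I_j\ne I_j$ contributes at least $a^2/2$ to $\|d\|^2$. So, with probability at least $1-1.1\delta$, at most $q/10$ of the indices are wrong.

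### A.2 Dependence on $\delta$

Take $q=1$. Let $P_i$ be the law of the transcript when $I_1=i$, and let $P_0$ be its law when $x=w$. By averaging, some $i$ has $\mathbb E_0\sum_tv_t(i)^2\le3m/n$ and $P_0\{\hat I_1=i\}\le3/n\le1/2$. By the chain rule,
$$\mathrm{KL}(P_0\|P_i)=\frac{a^2}2\,\mathbb E_0\sum_tv_t(i)^2\le480\epsilon m .$$
The event $\{\hat I_1\ne i\}$ has probability at least $1/2$ under $P_0$, and at most $1.1\delta$ under $P_i$. The data-processing inequality gives $480\epsilon m\ge L/2-1$.

### A.3 Dependence on $k$

Take $q=k$, with independent uniform indices. The expected fraction of correct indices is at least $0.9(1-1.1/3)=0.57$. Let $\tau_j$ be the total energy that the vectors $v_t$ put on block $j$. At most $k/10$ blocks have $\tau_j>10m/k$. So for some $j$, the event $\{\hat I_j=I_j,\ \tau_j\le10m/k\}$ has probability at least $0.47$.

Halt the algorithm before any measurement that would take $\tau_j$ above $10m/k$. Let $P$ be the joint law of the indices and the halted transcript. Let $P'$ be the same law with $ae_{I_j}$ removed from $x$. Under $P'$, the index $I_j$ is independent of the transcript. The event above then has probability at most $1/N\le0.07$, and
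$$\mathrm{KL}(P'\|P)\le\frac{a^2}2\cdot\frac{10m}{kN}\le\frac{3200\epsilon m}k .$$
Pinsker's inequality gives $m\ge k/(10^4\epsilon)$. Together with A.2, this proves the theorem. ∎

## Appendix B. Analysis of ZOOM

As in Indyk et al. (2011), ZOOM shrinks a set around its largest entry by taking ratios of measurements. Sets at different stages share a measurement by superposition and successive cancellation (Cover, 1972). The cancellation is delayed until the stronger terms are known accurately. Sharing lets errors spread between sets, so we must bound the damage that each error causes.

### B.1 The Procedure

Call the input sets *blocks*, numbered $1,\dots,B$. Put $Q_r=Q^{16^r}$, $D=512$ and $g=\lceil\log2B\rceil$. Let $G$ be the least positive multiple of $g$ with $Q_G\ge n$.

**Labels.** For block $j$, measure $\sum_i\gamma_ix_i$ over the block, with independent standard Gaussian $\gamma_i$. Let $\nu_j$ be the magnitude of the result, and discard the block if $\nu_j=0$. Otherwise put $z_i=\pm x_i/\nu_j$, with independent random signs.

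For $0\le r\le G$ and $1\le\ell\le D$, give each coordinate an independent label $u_{r\ell}(i)$, uniform on $\{0,1/Q_r,\dots,1-1/Q_r\}$. Put $u_{r0}(i)=1$. A *level-$r$ cell* is a class of coordinates of the block that agree on all labels of levels below $r$. For such a cell define
$$F_{r\ell}(\mathcal C)=\sum_{i\in\mathcal C}z_iu_{r\ell}(i),\qquad0\le\ell\le D.$$

**Slots.** In *slot* $(j,r)$, block $j$ holds a level-$r$ cell $\mathcal C_{jr}$, possibly empty. At level 0 it holds the whole block. The slot obtains estimates $\hat F_\ell$ of the values $F_{r\ell}(\mathcal C_{jr})$, as described below. It then acts as follows.

- If $r=G$ and the cell is a singleton, it reads that coordinate.
- If $r<G$ and $|\hat F_0|<1/Q$, it *drops* the block and measures its $D+1$ values directly.
- If $r<G$ and $|\hat F_0|\ge1/Q$, it rounds each $\hat F_\ell/\hat F_0$, $\ell\ge1$, to the nearest label $\hat u_\ell$. The coordinates of $\mathcal C_{jr}$ with these labels form $\mathcal C_{j,r+1}$. We put $\hat u_0=1$.

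The *polished values* $\tilde F_\ell$ of a slot are its exact values if it dropped the block. Otherwise $\tilde F_\ell$ is $\hat u_\ell$ times the estimate $\hat F_0$ of the next slot $(j,r+1)$.

**Schedule.** Levels divisible by $g$ are *direct*. The levels strictly between two consecutive direct levels form a *group*. Let $d_r=1$ for direct levels, and $d_r=2^{g-(r\bmod g)}$ for the others. Slot $(j,r)$ is *posted* at tick $j+\sum_{r'<r}d_{r'}$, provided that the block reaches it.

At a direct level, the values are measured exactly. Slots of one group that are scheduled for the same tick are *mates*, and they have distinct levels. For each $\ell$, the posted mates $(j_r,r)$ share the single measurement
$$Y_\ell=\sum_rQ_r^6F_{r\ell}(\mathcal C_{j_rr}).$$
The mate at level $r$ waits for the polished values of the higher mates, and then sets
$$\hat F_\ell=Q_r^{-6}\Big(Y_\ell-\sum_{r'>r}Q_{r'}^6\tilde F_\ell(j_{r'},r')\Big). \tag{4}$$

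### B.2 Measurement Complexity

We claim that a level-$r$ slot posted at tick $\theta$ has its estimates by the end of tick $\theta+d_r-1$, in time for the next slot of its block. This is immediate for direct levels. For the others, use induction on the deadline. A mate at level $r'>r$ has its polished values by the end of tick $\theta+d_{r'}+d_{r'+1}-1$. This is earlier than the deadline, since $d_{r'}+d_{r'+1}=\frac32d_{r'}<d_r$.

Each group has postings in at most $B+2^g\le5B$ ticks. Each direct level costs $O(B)$ measurements, and each block is dropped at most once. The total is $O(BG/g)=O(B+B\log\log n/\log2B)$.

### B.3 Regular Blocks

Let $i(\mathcal C)$ index the largest entry of a nonempty cell $\mathcal C$. A block is *$r$-regular* if the following hold for all $\ell$.

- **(R1)** $|F_{r'\ell}(\mathcal C)|\le Q_r$ for every $r'<r$ and every level-$r'$ cell $\mathcal C$.
- **(R2)** $|F_{r\ell}(\mathcal C)-z_{i(\mathcal C)}u_{r\ell}(i(\mathcal C))|\le Q_r^{-7}$ for every nonempty level-$r$ cell $\mathcal C$.
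- **(R3)** If $r=0$, then $\max_i|z_i|\ge2/Q$. If $r=G$, then no level-$G$ cell has two elements.

Zero blocks, and block numbers outside $[B]$, count as regular. The conditions refer to all cells, so they depend only on the block's own randomness and not on the course of the run.

**Claim.** *A block fails to be $r$-regular with probability at most $2Q_r^{-1/2}$, provided that $r\ge1$ or the block is $Q$-clean.*

*Proof.* The norm $\|z\|$ of the block is the reciprocal of the magnitude of a standard Gaussian. So $\|z\|^2\le Q_r$ except with probability $Q_r^{-1/2}$. Condition on a value of $\nu_j$ for which this holds.

For each $r'$ and $\ell$ we have $\mathbb E\sum_{\mathcal C}F_{r'\ell}(\mathcal C)^2\le Q_r$. Thus (R1) fails with probability at most $r(D+1)/Q_r$.

Given the labels, the difference in (R2) is a Rademacher sum with variance at most $t(\mathcal C)$, computed for $z$. Its fourth moment is at most $3t(\mathcal C)^2$. For $r\ge1$, two coordinates share a level-$r$ cell with probability at most $Q_{r-1}^{-D}=Q_r^{-32}$. By (1), $\mathbb E\sum_{\mathcal C}t(\mathcal C)^2\le Q_r^{-30}$. So (R2) fails with probability at most $3(D+1)Q_r^{-2}$. For $r=0$ and a clean block, the variance is at most $Q^{-15}$, and Chebyshev's inequality gives the bound $(D+1)/Q$.

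For $r=G$, (R3) fails with probability at most $n^2Q_G^{-32}\le Q_G^{-30}$. For $r=0$, a clean block has $\max_i|z_i|\ge\|z\|/2$, so (R3) fails with unconditional probability at most $16/Q^2$. Summing these bounds proves the claim for large $Q_{\min}$. ∎

### B.4 Bounding the Spread of Errors

Call slot $(j,r)$ *sound* if it is never reached, or if block $j$ is $r$-regular and all estimates of the slot are within $Q_r^{-3}$ of the true values.

Suppose that a sound slot with $r<G$ is reached and does not drop its block. Its cell is then nonempty, since $|\hat F_0|\ge1/Q>Q_r^{-3}$. Let $i$ index its largest entry. By (R2),
$$|\hat F_\ell/\hat F_0-u_{r\ell}(i)|\le4Q\,Q_r^{-3}<1/(2Q_r).$$
So the rounding is correct, and $i$ also indexes the largest entry of the next cell. If the next slot is sound too, the polished values have error at most $Q_r^{-7}+2Q_{r+1}^{-3}\le2Q_r^{-7}$. If instead a slot drops its block, its polished values are exact.

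It follows that slot $(j,r)$ is sound whenever:

- block $j$ and the blocks of its lower mates are $r$-regular; and
- for each higher mate $(j',r')$, the slots $(j',r')$ and $(j',r'+1)$ are sound.

Indeed, this is immediate at a direct level. At any other level, (R1) bounds the error in (4) by
$$Q_r^{-6}\Big(rQ_{r-1}^6Q_r+\sum_{r'>r}2/Q_{r'}\Big)\le Q_r^{-3}.$$

If all slots of a clean block are sound, then by induction each has $|\hat F_0|\ge2/Q-2Q_r^{-3}\ge1/Q$. The block is never dropped, and by (R3) its largest entry is read.

Now unfold the two requirements, starting from all slots of block $j$. Each slot requires at most two slots at each higher level. So the number $N_r$ of required level-$r$ slots satisfies $N_r\le1+2\sum_{r'<r}N_{r'}$, which gives $N_r\le3^r$. Each of them requires $r$-regularity of at most $r+1$ blocks. The schedule is invariant under shifts of $j$. Hence there are fixed sets of integers $O_r$, with $O_0=\{0\}$ and $|O_r|\le6^r$, such that

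> a clean block $j$ succeeds whenever, for every $r$, all blocks in $j+O_r$ are $r$-regular.

Let $n_{jr}\le6^r$ count those of the $f$ fixed clean blocks $j'$ for which $j\in j'+O_r$. Then
$$Z\le\sum_jZ_j,\qquad Z_j=\sum_rn_{jr}\mathbf 1\{j\text{ is not }r\text{-regular}\},$$
and the $Z_j$ are independent. If $r$ is the highest level that contributes to $Z_j$, then $Z_j\le16^r$, and so $Q^{Z_j/4}\le Q_r^{1/4}$. Only clean blocks have $n_{j0}>0$. The claim therefore gives
$$\mathbb E\,Q^{Z_j/4}\le1+\sum_{r:\,n_{jr}>0}2Q_r^{-1/4}.$$
At most $6^rf$ blocks have $n_{jr}>0$. For large $Q_{\min}$,
$$\mathbb E\,Q^{Z/4}\le\exp\Big(2f\sum_r6^rQ_r^{-1/4}\Big)\le e^f .$$
This proves Lemma 3.2. ∎

## Appendix C. Proofs of Lemmas 3.3 and 3.4

*Proof of Lemma 3.3.* Assume $\mu>0$, since otherwise the statement is trivial. Put $\theta=q\mu/s$ and $Y=\sum_i\min\{X_i/\theta,1\}$, so that $\mathbb EY\le s/q$. Convexity and independence give $\mathbb E\,q^Y\le e^{(q-1)\mathbb EY}\le e^s$. Thus $\Pr\{Y\ge s\}\le(e/q)^s$. If $Y<s$, fewer than $s$ of the variables exceed $\theta$, and the others sum to at most $\theta Y\le q\mu$. ∎

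*Proof of Lemma 3.4.* We use the net argument of Baraniuk et al. (2008) and the least-squares decoder of Cohen et al. (2009). If $N\le12s$, read every coordinate and keep the $s$ largest. Otherwise put $\kappa=N/s>12$ and $r=12s$, and let $\Gamma$ be an $r\times N$ standard Gaussian matrix.

The $2s$-sparse unit vectors have a net of radius $\sqrt{r/N}/(8\kappa)$ with at most $(13\kappa^{5/2})^{2s}$ points. By (G1), the probability that some net point $v$ has $\|\Gamma v\|\le\sqrt r/\kappa$ is at most
$$(13\kappa^{5/2})^{2s}(2/\kappa)^{12s}<1/2 .$$
Using (G2) as well, we can fix $\Gamma$ so that $\|\Gamma\|\le4\sqrt N$, and $\|\Gamma v\|\ge\sqrt r\,\|v\|/(2\kappa)$ for every $2s$-sparse $v$.

Let $\hat h$ minimise $\|\Gamma h-\Gamma\hat h\|$ over $s$-sparse vectors, and put $h_s=h-h_{-s}$. Then $\|\Gamma(\hat h-h_s)\|\le2\|\Gamma\|\,\|h_{-s}\|$. Consequently,
$$\|h-\hat h\|\le(1+5\kappa^{3/2})\|h_{-s}\|\le2\kappa^2\|h_{-s}\|. \qquad∎$$
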